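# The Direct Approximation of the χ² Kernel Is Within a Constant of PCA for Every Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct approximation of Li, Lebanon and Sminchisescu expands the χ² kernel into $N$ rational features, with $N$ parameters that can be adapted to the data. We ask how much is lost by using these features in place of the best $N$ features, those of kernel principal component analysis (PCA). The loss is at most an absolute constant factor. For every input distribution and every $N$, one choice of parameters achieves this factor in all unitarily invariant norms at once. No extra features and no spectral assumptions are needed. Our constant is large, but for the mean error a second bound gives a factor below 4 on a weighted average over $N$. The constant cannot be below $\pi/2$, and parameters picked from the data values can lose a factor $N+1$.

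## 1 Introduction

Histogram descriptors are commonly compared with the χ² kernel, which sums $K(x,y)=2xy/(x+y)$ over the bins. On large training sets, $K$ is replaced by an inner product of short feature vectors so that linear learners apply. Random Fourier features on top of these vectors then approximate the exp-χ² kernel [1], [2].

There are two ways to fit the features to the data. Kernel PCA on the bin values [3] is optimal, but each of its features is a sum over the training values. The direct approximation of Li, Lebanon and Sminchisescu [4] stores $N$ numbers and computes all $N$ features in $O(N)$ operations. In [4] these numbers are chosen greedily from the input distribution, and the error is shown to decay geometrically at each point.

This leaves open whether $N$ numbers can adapt as well as $N$ arbitrary functions. Bin values may cluster or spread over many orders of magnitude, so the kernel spectrum may have long plateaus and sudden drops. At a drop, wasting one feature can multiply the error by an arbitrarily large factor.

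Our main result, Theorem 2, is that $N$ numbers suffice. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$ under any input distribution. For suitable parameters, the error operator $E$ of the $N$-term series satisfies

$$\sum_{j=1}^m\lambda_j(E)\le C\sum_{j=1}^m\lambda_{N+j}\qquad\text{for all }m\ge1,$$

with an absolute constant $C$. The sum on the right is the error of PCA. The proof combines the product form of the error with the Fourier representation of $K$, which [4] uses for its other, Chebyshev, approximation.

Section 2 reviews earlier work, and Section 3 reduces the problem to a choice of weights. Section 4 gives an explicit bound on the mean error, with an algorithm. Section 5 proves the main theorem. Section 6 contains lower bounds and applications, and Section 7 concludes.

## 2 Related Work

Vedaldi and Zisserman [5] construct data-independent features for additive kernels, and Perronnin, Sánchez and Liu [3] learn them by PCA. The series of [4] is an expansion in a Takenaka–Malmquist basis. With distinct parameters it is also a Nyström approximation [6], whose landmarks need not be data points.

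For a general kernel matrix, $N$ landmarks from the data come within a factor $N+1$ of PCA in trace norm, and this is tight [7]. A factor $1+\varepsilon$ is possible with about $N/\varepsilon+N$ landmarks [8]; see [9] for a recent survey. With exactly $N$ landmarks, Dereziński, Khanna and Mahoney [10] obtain a constant factor under polynomial eigenvalue decay. Under exponential decay their factor grows linearly in $N$.

The kernel $K$ is a rescaled Cauchy kernel, hence totally positive, and for such kernels free landmarks are exactly optimal in certain norms. The closest result to ours is that of Melkman and Micchelli [11]: the zeros of the $(N+1)$st eigenfunction are optimal in operator norm. This is the case $m=1$ above; see also [12], [13]. We use it as Lemma 1, and show in Theorem 3 that these zeros can lose a factor $N+1$ in trace norm.

Micchelli and Pinkus [14] treat mixed $L^p(L^1)$ errors, and Moussa [15] treats the maximum relative error. Those errors are not unitarily invariant. Bounds by Zolotarev numbers [16] use the support of the distribution and ignore its masses. The minimization of the mean error also occurs in meromorphic approximation [17]. We know of no earlier bound in trace or Hilbert–Schmidt norm that is within a constant of PCA uniformly in the distribution and in $N$.

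## 3 The Direct Approximation and its Relationship with PCA

We write $\preceq$ for the semidefinite order, $\|A\|$ for the operator norm, and $n_+(A)$, $n_-(A)$ for the numbers of positive and negative eigenvalues. The sum of the $m$ largest singular values is $\|A\|_{(m)}$.

For positive parameters $\mathbf k=(k_1,\dots,k_N)$, put

$$c_q(x)=\frac{2\sqrt{k_q}\,x}{x+k_q}\prod_{p<q}\frac{x-k_p}{x+k_p},\qquad B_{\mathbf k}(x)=\prod_{q=1}^N\frac{x-k_q}{x+k_q}.$$

The identity of [4] is

$$e_{\mathbf k}(x,y):=K(x,y)-\sum_{q=1}^Nc_q(x)c_q(y)=B_{\mathbf k}(x)B_{\mathbf k}(y)K(x,y).\tag{1}$$

An *input distribution* is a finite measure $\mu$ on $(0,1]$. Empty bins are represented exactly and are left out. Let $T$ and $E_{\mathbf k}$ be the integral operators on $L^2(\mu)$ with kernels $K$ and $e_{\mathbf k}$. Both are positive semidefinite and of trace class. The *mean error* is $\operatorname{tr}E_{\mathbf k}=\int e_{\mathbf k}(x,x)\,d\mu$. The Hilbert–Schmidt norm of $E_{\mathbf k}$ is the root mean square error of the kernel.

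Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T$, padded with zeros, and set

$$\tau_{N,m}=\sum_{j=1}^m\lambda_{N+j},\qquad \tau_N=\sum_{j>N}\lambda_j .$$

Uncentered PCA gives the spectral truncation $T_N$, with $\|T-T_N\|_{(m)}=\tau_{N,m}$. It is a best rank-$N$ approximation in every unitarily invariant norm.

Theorems 1 and 2 hold for every $\mu$. We prove them for atoms $x_1<\dots<x_n$ with masses $p_i>0$, and pass to the limit in the Appendix. We assume $N<n$, since otherwise (1) can be made to vanish on all atoms. Then

$$T_{ij}=\frac{b_ib_j}{x_i+x_j},\quad b_i=\sqrt{2p_i}\,x_i,\qquad E_{\mathbf k}=BTB,\quad B=\operatorname{diag}\big(B_{\mathbf k}(x_i)\big).$$

All minors of $T$ are positive, by Cauchy's determinant formula. With $u_i=\log x_i$, let

$$\Gamma_{ij}=\frac{2\sqrt{x_ix_j}}{x_i+x_j}=\operatorname{sech}\frac{u_i-u_j}{2}=\int_{\mathbb R}e^{\mathrm i\omega(u_i-u_j)}\operatorname{sech}(\pi\omega)\,d\omega.\tag{2}$$

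Both $T$ and $E_{\mathbf k}$ have the form $\Lambda\Gamma\Lambda$ with $\Lambda$ real and diagonal.

Our first lemma is the theorem of [11] applied to a reweighted distribution. We include a proof because it produces the parameters. It uses the Gantmacher–Krein theorem [18]: if all minors of a matrix are positive, the eigenvector of its $j$th largest eigenvalue has exactly $j-1$ sign changes, zero entries being ignored.

**Lemma 1.** *If $W\succeq0$ is diagonal and $n_+(T-W)\le N$, then $E_{\mathbf k}\preceq W$ for some $\mathbf k\in[x_1,x_n]^N$.*

*Proof.* We may assume $W\succ0$, by treating $W+\eta I$ and using compactness as $\eta\to0$. The matrix $T'=W^{-1/2}TW^{-1/2}$ has entries $b_i'b_j'/(x_i+x_j)$ with $b_i'>0$. Its $(N+1)$st eigenvalue $\lambda$ is at most 1. Let $f$ be the corresponding eigenvector and put

$$F(z)=\sum_j\frac{b_j'f_j}{z+x_j},\qquad\text{so that}\qquad b_i'F(x_i)=\lambda f_i.\tag{3}$$

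For each of the $N$ sign changes of $f$, choose a zero $k_q$ of $F$ strictly between the two atoms concerned. The nonzero numbers among the $B_{\mathbf k}(x_i)f_i$ then have a common sign. Also, $B_{\mathbf k}(x_i)=0$ implies $f_i=0$.

The rational function $F/B_{\mathbf k}$ vanishes at infinity. Its poles are simple and lie among the $-x_j$. Since $1/B_{\mathbf k}(-x)=B_{\mathbf k}(x)$,

$$\frac{F(z)}{B_{\mathbf k}(z)}=\sum_j\frac{b_j'B_{\mathbf k}(x_j)f_j}{z+x_j}.$$

With (3) this gives $BT'Bf=\lambda f$, and hence $|B|T'|B|\,|f|=\lambda|f|$, where absolute values are entrywise. Apart from zero rows and columns, on which $f$ vanishes, $|B|T'|B|$ has positive entries. A nonnegative eigenvector of such a matrix belongs to its largest eigenvalue. Thus $\|BT'B\|=\lambda\le1$, and $BTB\preceq W$. ∎

It remains to choose $W$. The next observation converts the conclusion of Lemma 1 into a bound on traces.

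**Lemma 2.** *If $A=\Lambda\Gamma\Lambda$ with $\Lambda$ real and diagonal, and $\gamma\gamma^T\preceq\kappa\Gamma$, then $\sum_i\gamma_i^2A_{ii}\le\kappa\|A\|$.*

*Proof.* Take norms in $(\Lambda\gamma)(\Lambda\gamma)^T\preceq\kappa A$ and use $\Gamma_{ii}=1$. ∎

## 4 An Analytical Bound on the Mean Error

Let $s=\lambda_{N+1}$ and

$$S=2s^2\,T(s^2I+T^2)^{-1}.\tag{4}$$

The eigenvalues of $T-S$ are $\lambda_j(\lambda_j^2-s^2)/(\lambda_j^2+s^2)$, so $n_+(T-S)\le N$. We will dominate $S$ by a diagonal matrix.

With $X=\operatorname{diag}(x_i)$ we have $XT+TX=bb^T$. For $Q=s^2I+T^2$, it follows that

$$Q(XS+SX)Q=2s^2(QXT+TXQ)=2s^2\big(s^2bb^T+Tbb^TT\big)\succeq0.$$

This is an instance of the positivity studied for anti-Löwner functions [19]. The matrix with entries $(x_i+x_j)S_{ij}$ is therefore positive semidefinite, and its $2\times2$ minors give

$$|S_{ij}|\le\Gamma_{ij}\sqrt{S_{ii}S_{jj}}.$$

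Next we apply a symmetric Sinkhorn scaling. Let $y$ minimize the strictly convex function

$$\tfrac12y^T\Gamma y-\sum_iS_{ii}\log y_i\tag{5}$$

over positive vectors. The minimum exists because (5) tends to infinity at the boundary and at infinity. With $\gamma=\Gamma y$, stationarity reads $y_i\gamma_i=S_{ii}$. For every real $f$,

$$f^TSf\le\sum_{i,j}\Gamma_{ij}\sqrt{y_i\gamma_iy_j\gamma_j}\,|f_if_j|\le\frac12\sum_{i,j}\Gamma_{ij}\big(\gamma_iy_jf_i^2+\gamma_jy_if_j^2\big)=\sum_i\gamma_i^2f_i^2.$$

Thus $W=\operatorname{diag}(\gamma_i^2)\succeq S$, and Lemma 1 applies. Algorithm 1 collects the steps.

> **Algorithm 1.** Parameters for a discrete input distribution.
>
> **Input:** values $x_i$, masses $p_i$, length $N$. **Output:** $\mathbf k$.
>
> 1. Compute $s=\lambda_{N+1}(T)$ and the diagonal of $S$ in (4).
> 2. Minimize (5), and set $\gamma=\Gamma y$ and $b_i'=b_i/\gamma_i$.
> 3. Compute the $(N+1)$st eigenvector $f$ of $[b_i'b_j'/(x_i+x_j)]$.
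> 4. At each sign change of $f$, output a zero of $F$ in (3).

**Theorem 1.** *For every input distribution with $\lambda_{N+1}>0$, some $\mathbf k\in(0,1]^N$ satisfies*

$$\operatorname{tr}E_{\mathbf k}\le\sum_j\frac{2\lambda_{N+1}^2\lambda_j}{\lambda_{N+1}^2+\lambda_j^2}\le2\tau_N+2\lambda_{N+1}^2\sum_{j\le N}\frac1{\lambda_j}.\tag{6}$$

*Proof.* By the Cauchy–Schwarz inequality, $\gamma\gamma^T\preceq(y^T\Gamma y)\Gamma=(\operatorname{tr}S)\Gamma$. Lemma 1 gives $A=W^{-1/2}E_{\mathbf k}W^{-1/2}\preceq I$. Lemma 2 then gives $\operatorname{tr}E_{\mathbf k}=\sum_i\gamma_i^2A_{ii}\le\operatorname{tr}S$. ∎

Write $\rho_N=\inf_{\mathbf k}\operatorname{tr}E_{\mathbf k}/\tau_N$ for the loss against PCA. If $\lambda_{j+1}\le\theta\lambda_j$ for all $j\le N$, with $\theta<1$, then (6) gives $\rho_N\le2/(1-\theta)$. For an arbitrary spectrum, the loss is small on average.

**Corollary 1.** *Let $r_N=\tau_N/\lambda_{N+1}$. Whenever $\lambda_M>0$,*

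$$\sum_{N=0}^{M-1}r_N\rho_N<4\sum_{N=0}^{M-1}r_N.$$

*Proof.* The first bound in (6), with $N=i-1$, gives

$$r_{i-1}\rho_{i-1}\le1+2\sum_{j>i}\frac{\lambda_j}{\lambda_i}+2\sum_{j<i}\frac{\lambda_i}{\lambda_j}.$$

Sum over $i\le M$. Each of the two double sums is at most $\sum_{N<M}(r_N-1)$, so the total is at most $4\sum_{N<M}r_N-3M$. ∎

## 5 A Constant Factor for Every Length and Every Norm

The last term of (6) is large when many retained eigenvalues lie just above $\lambda_{N+1}$. To remove it, we build $W$ from windows on the logarithmic axis, in the manner of IMS localization [20]. We then give large weights to only as many windows as the PCA error can pay for.

### 5.1 Windows

Put $\delta=\log(5/4)/\pi$ and $\ell=\pi/\delta$, and define

$$g(u)=\frac1{\sqrt2\,\delta}\int_{-\delta/2}^{\delta/2}e^{\mathrm i\omega u}d\omega,\qquad G_a=\operatorname{diag}\big(g(u_i-a\ell)\big),\quad a\in\mathbb Z.$$

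The function $g$ is real and $O(1/|u|)$. For a matrix $A$, write $A_\omega=U_\omega AU_\omega^*$, where $U_\omega=\operatorname{diag}(e^{\mathrm i\omega u_i})$. The following properties are derived in the Appendix.

**Lemma 3.**

1. *$\sum_aG_a^2=I$.*
2. *$\sum_aG_a^2AG_a^2=\frac13\mathbb E_\omega A_\omega$ for every $A$, where $\omega$ has a fixed probability distribution on $[-\delta,\delta]$.*
3. *The diagonal $\gamma$ of any $G_a$ satisfies $\gamma\gamma^T\preceq8\Gamma$.*
4. *$\frac45T\preceq T_\omega\preceq\frac54T$ for $|\omega|\le\delta$.*

For a bounded nonnegative sequence $w=(w_a)$, put $W[w]=\sum_aw_aG_a^2$. Let $\|w\|_{(m)}$ be the supremum of its sums over $m$ distinct indices.

**Lemma 4.** *If $n_+(T-W[w])\le N$, then some $\mathbf k\in[x_1,x_n]^N$ satisfies $\|E_{\mathbf k}\|_{(m)}\le8\|w\|_{(m)}$ for all $m$.*

*Proof.* Lemma 1 gives $\mathbf k$ with $E_{\mathbf k}\preceq W:=W[w]$. Keeping this $\mathbf k$, we may add $\eta>0$ to every $w_a$ and let $\eta\to0$ at the end. So assume $W\succ0$, and put $A=W^{-1/2}E_{\mathbf k}W^{-1/2}\preceq I$. The matrix $E_{\mathbf k}$ has the same eigenvalues as

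$$A^{1/2}WA^{1/2}=\sum_aw_aY_a,\qquad Y_a=A^{1/2}G_a^2A^{1/2}.$$

We have $\sum_aY_a=A\preceq I$. Lemmas 2 and 3(3) give $\operatorname{tr}Y_a\le8$. For an orthogonal projection $P$ of rank at most $m$, the numbers $t_a=\operatorname{tr}(PY_a)$ therefore lie in $[0,8]$ and sum to at most $m$. Hence $\sum_aw_at_a\le8\|w\|_{(m)}$. Maximize over $P$. ∎

### 5.2 Small Eigenvalues

Let $\Pi_t$ be the spectral projection of $T$ for $[0,t]$.

**Lemma 5.** *For every $\sigma>0$ there is a sequence $w$ such that, with $\Pi=\Pi_{\sigma/15}$,*

$$W[w]\succeq T\Pi-16\sigma(I-\Pi),$$

*and, for all $m$, $\|w\|_{(m)}$ is at most 13 times the sum of the $m$ largest eigenvalues of $T$ below $\sigma$.*

*Proof.* Let $R=T(T+\sigma I)^{-1}$ and $A=\sigma(R-2R^2)$. The eigenvalue of $A$ corresponding to $\lambda_j$ is at most $\lambda_j$, and is positive only if $\lambda_j<\sigma$. Set

$$v_a=\max\{0,\lambda_{\max}(G_aAG_a)\},\qquad w=13v.$$

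Take at most $m$ indices with $v_a>0$, and unit top eigenvectors $f_a$ of the matrices $G_aAG_a$. Summing over these indices,

$$\sum v_a=\operatorname{tr}(AZ),\qquad Z=\sum G_af_af_a^TG_a .$$

By Lemma 3(1), $0\preceq Z\preceq I$ and $\operatorname{tr}Z\le m$. So $\sum v_a$ is at most the sum of the $m$ largest positive eigenvalues of $A$. This proves the bound on $\|w\|_{(m)}$.

Since $v_aI\succeq G_aAG_a$, Lemma 3(2) gives $W[v]\succeq\frac13\mathbb E_\omega A_\omega$. From $R^{-1}=I+\sigma T^{-1}$ and Lemma 3(4), we get $\frac45R\preceq R_\omega\preceq\frac54R$. Thus $R_\omega-R=R^{1/2}YR^{1/2}$ with $Y$ Hermitian and $\|Y\|\le\frac14$. As $R\preceq I$,

$$R_\omega^2\preceq2R^2+2(R_\omega-R)^2=2R^2+2R^{1/2}YRYR^{1/2}\preceq2R^2+\tfrac18R.$$

Consequently $A_\omega\succeq\sigma(\frac12R-4R^2)$, and

$$W[w]\succeq\tfrac{13}6\,\sigma R(I-8R).$$

Let $\lambda$ be an eigenvalue of $T$ and $r=\lambda/(\lambda+\sigma)$. If $\lambda\le\sigma/15$, then $r\le\frac1{16}$ and $\sigma r\ge\frac{15}{16}\lambda$. The corresponding eigenvalue on the right is at least $\frac{13}6\cdot\frac{15}{32}\lambda\ge\lambda$. For every $\lambda$, it is at least $-\frac{91}6\sigma\ge-16\sigma$. ∎

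### 5.3 Eigenvalues Near the Cutoff

Lemma 5 needs a margin between the eigenvalues it covers and those it pays for. It misses some directions if we pay only for the PCA tail. When there are many eigenvalues just above the cutoff, a few windows make up the difference.

**Lemma 6.** *Let $s>0$, $\Pi=\Pi_{s/1920}$ and $H=-7T\Pi+(T+sI)(I-\Pi)$. Suppose that $T$ has at least $180J$ eigenvalues in $[s,15s]$, for an integer $J\ge1$. Then some set $\mathcal C$ of at most $180J$ integers satisfies*

$$n_-\Big(H-180s\sum_{a\in\mathcal C}G_a^2\Big)\ge\operatorname{rank}\Pi+J.$$

*Proof.* Put $D=(T+sI)^{-1}-\frac4{25}T^{-1}$. Comparing eigenvalues, and using $\frac4{25}-\frac17>\frac1{1920}$ on the range of $\Pi$, we get

$$D\preceq H^{-1}\preceq s^{-1}I.\tag{7}$$

Lemma 3(4) gives $D_\omega\succeq\frac45(T+sI)^{-1}-\frac15T^{-1}$. At an eigenvalue $ts$ of $T$ with $1\le t\le15$, the right side equals

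$$\frac{3t-1}{5t(t+1)s}>\frac1{30s}.$$

Let $\mathcal S$ be the span of the corresponding eigenvectors, and put $Q_a=G_aDG_a-\frac1{90s}I$. By Lemma 3,

$$\sum_aG_aQ_aG_a=\tfrac13\mathbb E_\omega D_\omega-\tfrac1{90s}I,$$

and this form is positive definite on $\mathcal S$. It follows that $\sum_an_+(Q_a)\ge\dim\mathcal S\ge180J$. Otherwise some nonzero $f\in\mathcal S$ would have every $G_af$ orthogonal to the positive eigenspace of $Q_a$, making the form nonpositive at $f$.

Choose $r=180J$ pairs $(a,f)$ in which $f$ is a unit eigenvector of $Q_a$ with positive eigenvalue. Take the vectors belonging to the same $a$ to be orthogonal. Let $\mathcal C$ be the set of indices used, and let $V$ be the $n\times r$ matrix with columns $G_af$. Then

$$VV^T\preceq\sum_{a\in\mathcal C}G_a^2\preceq I.\tag{8}$$

By (7) and (8), the diagonal entries of $Z=V^TH^{-1}V$ exceed $1/(90s)$, and $Z\preceq s^{-1}I$. If $q$ eigenvalues of $Z$ exceed $1/(180s)$, then

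$$\frac r{90s}<\operatorname{tr}Z\le\frac qs+\frac r{180s},$$

so $q>J$. Compute the inertia of the block matrix

$$\begin{pmatrix}H&V\\V^T&\frac1{180s}I\end{pmatrix}$$

from each of its two Schur complements. This gives

$$n_-(H-180s\,VV^T)=n_-(H)+n_-\big(\tfrac1{180s}I-Z\big)=\operatorname{rank}\Pi+q.$$

The first inequality in (8) finishes the proof. ∎

### 5.4 Convergence Rate of the Direct Approximation

**Theorem 2.** *There is an absolute constant $C\le6\cdot10^8$ with the following property. For every input distribution and every $N$, some $\mathbf k\in(0,1]^N$ satisfies*

$$\|E_{\mathbf k}\|_{(m)}\le C\,\tau_{N,m}\qquad\text{for all }m\ge1.$$

*For this $\mathbf k$, every unitarily invariant norm of $E_{\mathbf k}$ is at most $C$ times the same norm of $T-T_N$.*

*Proof.* Let $s=\lambda_{N+1}$, and set

$$J=\#\{j>N:\lambda_j>s/1920\}\ge1,\qquad M=\#\{j\le N:\lambda_j<15s\}.$$

By the definition of $J$,

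$$s\min(m,180J)\le180\,s\min(m,J)\le180\cdot1920\,\tau_{N,m}.\tag{9}$$

Suppose first that $M<180J$. Take $w$ from Lemma 5 with $\sigma=15s$. The form $T-W[w]$ is nonpositive on the range of $\Pi_s$, which has dimension at least $n-N$. So $n_+(T-W[w])\le N$. By (9),

$$\|w\|_{(m)}\le13\big(\tau_{N,m}+15s\min(m,M)\big)\le7\cdot10^7\,\tau_{N,m}.$$

Suppose now that $M\ge180J$. Take $w'$ from Lemma 5 with $\sigma=s/128$. Then $\|w'\|_{(m)}\le13\tau_{N,m}$ and $T-8W[w']\preceq H$, with $H$ as in Lemma 6. Take $\mathcal C$ from that lemma and put $w=8w'+180s\mathbf 1_{\mathcal C}$. We obtain

$$n_-(T-W[w])\ge\operatorname{rank}\Pi_{s/1920}+J=n-N,$$

so again $n_+(T-W[w])\le N$. By (9),

$$\|w\|_{(m)}\le104\,\tau_{N,m}+180s\min(m,180J)\le7\cdot10^7\,\tau_{N,m}.$$

In both cases Lemma 4 gives the first assertion. The second follows from Ky Fan's dominance theorem. ∎

## 6 Comparing Approximations

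### 6.1 Other Choices of the Parameters

One family of distributions shows that two standard choices do not give Theorem 2, and that some loss is unavoidable.

**Theorem 3.** *Let $\varepsilon>0$.*

1. *For every $N\ge1$ there is a distribution for which any $N$ distinct data values, used as parameters, give $\operatorname{tr}E_{\mathbf k}\ge(N+1-\varepsilon)\tau_N>0$.*
2. *For every $N\ge1$ there is a distribution for which the same bound holds for the operator-norm optimal parameters, those constructed in Lemma 1 with $W=\lambda_{N+1}I$.*
3. *For some $N$ and some distribution, $\rho_N\ge\pi/2-\varepsilon$.*

*Proof.* Take $n=N+1$ atoms $x_i=e^{-(n-i)h}$ with $h>0$. The matrix $X\Gamma+\Gamma X$ is positive semidefinite of rank one. Multiplying by $\Gamma^{-1}$ on both sides shows the same for $X\Gamma^{-1}+\Gamma^{-1}X$. Hence $\Gamma^{-1}=\Lambda\Gamma\Lambda$ for an invertible real diagonal $\Lambda$.

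Choose $p_i=\Lambda_{ii}^2/x_i$. Rescaling the masses would not affect the ratios below. With $\Sigma=\operatorname{sign}\Lambda$,

$$T^{-1}=\Sigma\Gamma\Sigma,\qquad\tau_N=\lambda_n=1/\|\Gamma\|.$$

By (1), $T-E_{\mathbf k}$ is singular for every $\mathbf k$.

(1) If $x_i$ is the omitted atom, then $E_{\mathbf k}$ has a single nonzero entry, at $(i,i)$. Singularity forces this entry to be $1/(T^{-1})_{ii}=1$. The ratio is therefore $\|\Gamma\|$, which tends to $n$ as $h\to0$.

(2) Let $h\to\infty$. Then $T\to I$, and $(\Gamma-I)/\operatorname{sech}(h/2)$ tends to the adjacency matrix of a path. The unit vector $|f|$ in Lemma 1 is the Perron vector of $\Gamma$, so it tends to the strictly positive Perron vector of the path. The equation $|B|T|B|\,|f|=\lambda_n|f|$ now forces $|B|\to I$. Thus $\operatorname{tr}E_{\mathbf k}\to n$, while $\tau_N\to1$.

(3) Write $E=E_{\mathbf k}$. The positive semidefinite matrix $T^{-1/2}ET^{-1/2}$ has the eigenvalue 1. With $\circ$ denoting the entrywise product,

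$$1\le\operatorname{tr}(T^{-1}E)\le\sum_{i,j}\Gamma_{ij}^2\sqrt{E_{ii}E_{jj}}\le\|\Gamma\circ\Gamma\|\operatorname{tr}E.$$

So $\rho_N\ge\|\Gamma\|/\|\Gamma\circ\Gamma\|$. Both matrices are Toeplitz with positive entries. As $n\to\infty$, this ratio tends to

$$\frac{\sum_{l\in\mathbb Z}\operatorname{sech}(lh/2)}{\sum_{l\in\mathbb Z}\operatorname{sech}^2(lh/2)},$$

which tends to $2\pi/4$ as $h\to0$. ∎

Part 1 covers the usual Nyström method. It also covers the greedy rule of [4] when that rule is given the masses $p_i$, since it then selects a new atom at each step.

### 6.2 Pointwise Comparison with Other Feature Maps

Because Theorem 2 holds for all distributions, it has a dual form that involves no input distribution.

**Corollary 2.** *Let $\psi:(0,1]\to\mathbb R^N$ be any map whose residual $r(x,y)=K(x,y)-\psi(x)^T\psi(y)$ is a positive semidefinite kernel. Then there is a random $\mathbf k\in(0,1]^N$ with*

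$$\mathbb E\,e_{\mathbf k}(x,x)\le C\,r(x,x)\qquad\text{for every }x\in(0,1].$$

*Proof.* Allow zero parameters, which contribute a factor 1 to $B_{\mathbf k}$. For any distribution $\mu$ on a finite set, optimality of PCA gives $\tau_N\le\int r(x,x)\,d\mu$. By Theorem 2, some $\mathbf k$ has $\int(e_{\mathbf k}(x,x)-Cr(x,x))\,d\mu\le0$.

The minimax theorem then gives a law on $[0,1]^N$ that works at every point of that finite set. The constraint at each $x$ is weakly closed, so compactness gives one law that works for all $x$. Replacing zero parameters by 1 only decreases $e_{\mathbf k}(x,x)$. ∎

The hypothesis holds for PCA and Nyström maps trained on any data. It also holds for truncations of any exact expansion $K(x,y)=\sum_q\psi_q(x)\psi_q(y)$.

### 6.3 The exp-χ² Kernel and Lyapunov Equations

Let $\mathbf x,\mathbf y$ be independent histograms with a common law, with any dependence between bins. Let $\mu$ be the sum of the laws of the bin values, restricted to $(0,1]$. Write

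$$\chi^2=\frac12\sum_i\frac{(x_i-y_i)^2}{x_i+y_i},\qquad\chi^2_{\mathbf k}=\frac12\sum_{i,q}\big(c_q(x_i)-c_q(y_i)\big)^2.$$

Their difference is $\frac12\sum_i[e_{\mathbf k}(x_i,x_i)+e_{\mathbf k}(y_i,y_i)-2e_{\mathbf k}(x_i,y_i)]$. Since $e_{\mathbf k}$ is positive semidefinite, this is nonnegative and $\mathbb E\,e_{\mathbf k}(x_i,y_i)\ge0$. For $\beta>0$ and the parameters of Theorem 2, we get

$$\mathbb E\,\big|e^{-\beta\chi^2}-e^{-\beta\chi_{\mathbf k}^2}\big|\le\beta\operatorname{tr}E_{\mathbf k}\le C\beta\,\tau_N.$$

This bounds the bias of random Fourier features built on the direct approximation.

The theorem also applies outside kernel learning. Let $A$ be symmetric positive definite and $AY+YA=bb^T$. Starting from zero, $N$ steps of the alternating direction implicit (ADI) iteration with shifts $\mathbf k$ leave the error $B_{\mathbf k}(A)YB_{\mathbf k}(A)$ [21].

Rescale $A$ to have norm at most 1, and choose an orthonormal eigenbasis containing the normalized nonzero projections of $b$ onto the eigenspaces. In this basis $Y$ is a matrix $T$ of Section 3, padded with zeros. Thus, for every such $A$ and $b$, suitable shifts bring ADI within the factor $C$ of the best rank-$N$ approximation of $Y$ in all unitarily invariant norms.

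## 7 Conclusion

With well-chosen parameters, the direct approximation matches PCA on the bin values up to an absolute constant, for every distribution and every length. The parameters must be allowed to leave the data values.

Our parameters depend on $N$, and the comparison does not include maps that exploit correlations between bins. We have made no attempt to optimize $C$. Theorem 3 and Corollary 1 suggest that its best value for the mean error is small, and we leave that value open.

## Appendix: The Window Identities and General Distributions

*Proof of Lemma 3.* We have $g(u)^2=\int h(\omega)e^{\mathrm i\omega u}d\omega$, where $h(\omega)=(\delta-|\omega|)_+/(2\delta^2)$. As functions of $t$, both $g(u-t)^2$ and $g(u-t)^2g(v-t)^2$ are $O(t^{-2})$. Their Fourier transforms vanish for $|\omega|\ge2\delta=2\pi/\ell$. Poisson summation and Parseval's identity give

$$\sum_ag(u-a\ell)^2=2\delta\,h(0)=1,$$

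$$\sum_ag(u-a\ell)^2g(v-a\ell)^2=2\delta\int h(\omega)^2e^{\mathrm i\omega(u-v)}d\omega.$$

Since $2\delta\int h^2=1/3$, these are parts 1 and 2.

For a vector $f$, put $\hat f(\xi)=\sum_if_ie^{-\mathrm i\xi u_i}$. By (2), $f^*\Gamma f=\int|\hat f(\xi)|^2\operatorname{sech}(\pi\xi)\,d\xi$. The Cauchy–Schwarz inequality gives

$$|\gamma^Tf|^2\le\frac1{2\delta^2}\Big(\int_{-\delta/2}^{\delta/2}|\hat f|\Big)^2\le\frac{\cosh(\pi\delta/2)}{2\delta}\,f^*\Gamma f.$$

The constant is below $7.1$, which proves part 3.

Passing from $\Gamma$ to $\Gamma_\omega$ replaces $\operatorname{sech}(\pi\xi)$ by $\operatorname{sech}(\pi(\xi-\omega))$. The ratio of these weights lies between $e^{-\pi|\omega|}$ and $e^{\pi|\omega|}$. Part 4 follows because $e^{\pi\delta}=5/4$ and $U_\omega$ commutes with diagonal matrices. ∎

*General distributions.* Put $\phi_x(t)=\sqrt2\,xe^{-xt}\in L^2(0,\infty)$, so that $K(x,y)=\langle\phi_x,\phi_y\rangle$. The nonzero eigenvalues of $E_{\mathbf k}$ are those of

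$$\int B_{\mathbf k}(x)^2\,\phi_x\otimes\phi_x\,d\mu(x).\tag{10}$$

Those of $T$ are obtained by omitting $B_{\mathbf k}$. In trace norm, the integrand is bounded by 1 and is continuous in $(x,\mathbf k)\in(0,1]\times[0,1]^N$.

Let $\mu_l$ be the image of $\mu$ under $x\mapsto\lceil lx\rceil/l$, and take parameters $\mathbf k^{(l)}$ from the finite case. Along a subsequence they converge to some $\mathbf k\in[0,1]^N$. By dominated convergence, the operators (10) converge in trace norm, with or without $B_{\mathbf k}$. Their eigenvalue sequences therefore converge in $\ell^1$.

The bounds of Theorem 2 pass to the limit. So does (6), whose $j$th summand is continuous and at most $2\lambda_j$. Finally, replacing a zero parameter by 1 decreases (10) in the semidefinite order. ∎
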